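\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{mydef}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Reg}{\mathrm{Regret}}

\title{Posterior Sampling and the Eluder Dimension\\ without Confidence Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the regret bound of Osband and Van Roy for \emph{posterior sampling for reinforcement learning} (PSRL) with general reward and transition classes.
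We write down one exponential inequality, exchange the true and sampled models in it, and add the two exponents. The observations cancel, so no estimator, confidence set or failure event is needed.
When the Lipschitz constant $K^*$ of the future value function is deterministic, this gives their bound with its leading constant halved.
They also state the bound for random $K^*$, with a factor $\E[K^*]$. We show that this form is false.
Our proof supplies a replacement that holds for every prior and is tight on the counterexample up to a logarithm.
\end{abstract}

\section{Introduction}

An agent in an unknown Markov decision process (MDP) has to learn the rewards and transitions while it acts.
PSRL does so by drawing an MDP from the posterior before each episode and acting optimally for the draw \cite{thompson,strens}.
Its first regret bounds grew with the number of states and actions \cite{orv}.
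Osband and Van Roy \cite{ov} replaced these by the log covering numbers and eluder dimensions of the reward and transition classes.

Their proof adapts the bandit analysis of Russo and Van Roy \cite{rv13,rv14}.
It introduces a least squares estimator, proves concentration for it uniformly in time, and controls a discretization error with a second tail bound.
It then builds confidence sets, counts and sorts their widths, and conditions on the event that no set fails.
We know of no simpler argument for this theorem in later work.
The frequentist analysis of \cite{ayoub} uses the same machinery.
Sharper results for PSRL assume Gaussian process priors \cite{flynn}, consistency and occupancy conditions \cite{moradipari}, or tabular or linear mixture models \cite{goo}.

In this paper we compare the sample directly with the truth.
One identity shows that the two are close on past data (Lemma~\ref{lem:fit}). It replaces the whole confidence set construction.
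A count of large errors and one integral then give the regret bound.
The argument also repairs a step in \cite[Section 6.1]{ov}, where the Lipschitz constant of the sampled MDP is averaged separately from the widths it multiplies.
The two are correlated, and the resulting inequality can fail by a power of $T$.
The statement in \cite{ov} therefore cannot be proved as printed for random $K^*$. We prove it for deterministic $K^*$, and with one additional term in general.

Several of our tools are borrowed.
The regret decomposition is from \cite{orv}, and the exponential inequality summed over a cover is from \cite{rv14}.
Controlling the past error of a sample in expectation is a feature of \cite{dann,agarwal}, which analyze modified posteriors.
The exchange of sample and truth is known in Bayesian inference as the Nishimori identity \cite[Proposition 12]{barbier}.
Lemma~\ref{lem:count} is the pigeonhole argument of \cite{rv13,rv14}, applied to errors instead of widths as in \cite{jin} and in the greedy form also found in \cite{arora}. We integrate the count as in \cite{liu}.
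What we believe to be new is the proof of Lemma~\ref{lem:fit}, the treatment of random $K^*$, and the counterexample.
Everything we use is proved below.

\section{Problem formulation}

We use the model of \cite{ov}.
The state space $\Sc$ is a subset of a Euclidean space with norm $\|\cdot\|$.
It is known, as are the action space $\Ac$, the episode length $\tau$ and the initial distribution $\rho$.
An MDP $M$ assigns to each $x=(s,a)$ a reward law $R^M(x)$ with mean $\bar r^M(x)$ and a next-state law $P^M(x)$ with mean $\bar p^M(x)$.
Let $V^M_{\mu,i}(s)$ be the expected total reward of policy $\mu$ in steps $i,\dots,\tau$ from state $s$, with $V^M_{\mu,\tau+1}=0$.
Each $M$ comes with an optimal policy $\mu^M$. As usual, we take measurability for granted.

The true MDP $M^*$ is drawn from a prior $\phi$ on MDPs with $R^M\in\Rc$ and $P^M\in\Pc$.
For each class $\Fc\in\{\Rc,\Pc\}$, all means have norm at most $C_\Fc$.
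The deviation $\xi$ of an observation from its mean is $\sigma_\Fc$-sub-Gaussian for some $\sigma_\Fc>0$:
\begin{equation}\label{eq:subg}
\E\exp\langle w,\xi\rangle\le\exp(\sigma_\Fc^2\|w\|^2/2)\qquad\text{for every vector }w.
\end{equation}

The future value of a state distribution $\Phi$ is $U^M_i(\Phi)=\int V^M_{\mu^M,i+1}\,d\Phi$.
All we require of the global Lipschitz constant $K^M\ge0$ is that, for every $i$, every $x$ and every $P\in\Pc$ with mean function $\bar p$,
\begin{equation}\label{eq:lip}
\big|U^M_i(P^M(x))-U^M_i(P(x))\big|\le K^M\,\|\bar p^M(x)-\bar p(x)\|.
\end{equation}
This is the comparison made in \cite[Section 6.1]{ov}. We write $K^*=K^{M^*}$.

Interaction lasts for $m$ episodes and $T=m\tau$ steps; Appendix~\ref{app} covers other values of $T$.
Episode $k$ occupies the times $I_k=\{t_k,\dots,t_k+\tau-1\}$, where $t_k=(k-1)\tau+1$, and starts from a fresh state $s_{t_k}\sim\rho$.
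At time $t$ the agent visits $x_t=(s_t,a_t)$ and observes a reward $r_t$ and a next state $s'_t$, both generated by $M^*$.\footnote{If the last transition of an episode is not observed, omit that step from all sums for $\Pc$. Nothing is lost, since $U^M_\tau=0$.}
Within an episode $s_{t+1}=s'_t$.
The history $H_t$ lists $(x_j,r_j,s'_j)$ for $j<t$.
If $\mu_k$ is the policy used in episode $k$, then
\[
\Reg(T)=\sum_{k=1}^m\Delta_k,\qquad
\Delta_k=\int\big(V^{M^*}_{\mu^{M^*},1}-V^{M^*}_{\mu_k,1}\big)\,d\rho .
\]

\section{Main results}

PSRL draws $M_k\sim\phi(\cdot\mid H_{t_k})$ and plays $\mu_k=\mu^{M_k}$ throughout episode $k$.
Given $H_{t_k}$, the models $M^*$ and $M_k$ are independent with the same law. Hence
\begin{equation}\label{eq:swap}
(M^*,M_k,H_{t_k})\quad\text{and}\quad(M_k,M^*,H_{t_k})\quad\text{have the same distribution.}
\end{equation}

From now on we identify each class $\Fc$ with its set of mean functions.
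In the distance $\sup_x\|f(x)-g(x)\|$, let $W_\Fc$ be the diameter of $\Fc$ and $N_\Fc$ its covering number at radius $T^{-2}$.
Let $d_\Fc$ be its eluder dimension at precision $T^{-1}$, defined in Section~\ref{sec:eluder}.
We take $N_\Fc$ and $d_\Fc$ to be finite and, for $q\in[0,1]$, put
\[
\beta_\Fc=8\sigma_\Fc^2\log(mN_\Fc)+4T^{-3},\qquad
D_\Fc(q)=q+W_\Fc\min\{qT,\tau d_\Fc\}+2\sqrt{\beta_\Fc d_\Fc\, qT}.
\]

\begin{theorem}[Expected regret under any prior]\label{thm:main}
The regret of PSRL satisfies
\[
\E[\Reg(T)]\le D_\Rc(1)+\int_0^\infty D_\Pc\big(\Prob(K^*>\kappa)\big)\,d\kappa .
\]
\end{theorem}

For comparison, Theorem 1 of \cite{ov} asserts that
\begin{equation}\label{eq:ov}
\E[\Reg(T)]\le C_\Rc+C_\Pc+\tilde D(\Rc)+\E[K^*]\Big(1+\frac1{T-1}\Big)\tilde D(\Pc),
\end{equation}
where $n_\Fc=\log(8N_\Fc T)$ and
\[
\tilde D(\Fc)=1+\tau C_\Fc d_\Fc+8\sqrt{d_\Fc\Big(4C_\Fc+\sqrt{2\sigma_\Fc^2\log(32T^3)}\Big)}+8\sqrt{2\sigma_\Fc^2n_\Fc d_\Fc T}.
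\]
There $C_\Fc$ also serves as a bound on the distance between two means \cite[proof of Proposition 6]{ov}, that is, $W_\Fc\le C_\Fc$.

\begin{corollary}[The bound of Osband and Van Roy]\label{cor:ov}
If $W_\Fc\le C_\Fc$ for both classes, then
\begin{equation}\label{eq:cor}
\E[\Reg(T)]\le\tilde D(\Rc)+\E[K^*]\,\tilde D(\Pc)+\int_{\E[K^*]}^\infty D_\Pc\big(\Prob(K^*>\kappa)\big)\,d\kappa .
\end{equation}
When $K^*$ is deterministic the integral vanishes, and \eqref{eq:ov} holds.
\end{corollary}

\begin{proof}
Since $D_\Pc$ is increasing, the range $\kappa\le\E[K^*]$ contributes at most $\E[K^*]D_\Pc(1)$ in Theorem~\ref{thm:main}.
For either class, dropping subscripts,
\[
D(1)\le1+\tau Cd+4\sqrt d/T+4\sqrt{2\sigma^2ndT}.
\]
If $d\ge1$ then two means differ by more than $1/T$, so $1/T\le\sqrt C$.
The third term is thus at most $4\sqrt{dC}$, and $D(1)\le\tilde D$.
\end{proof}

If $C_\Fc$ bounds only the norms, then $W_\Fc\le2C_\Fc$ and the corollary holds with the term $\tau C_\Fc d_\Fc$ doubled.
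Appendix~\ref{app} shows that some increase is then unavoidable.
The integral in \eqref{eq:cor} cannot be dropped either.

\begin{prop}[The mean Lipschitz constant is not enough]\label{prop:counter}
For arbitrarily large $T$ there is a problem with $\tau=2$, $C_\Rc=3$, $C_\Pc=\sigma_\Rc=\sigma_\Pc=1$ and $W_\Fc\le C_\Fc$ on which PSRL has expected regret $\Omega(T^{2/3})$, while the right side of \eqref{eq:ov} is $O(\sqrt{T\log T})$.
On these problems Theorem~\ref{thm:main} gives $O(T^{2/3}\sqrt{\log T})$.
\end{prop}

\section{Eluder dimension}\label{sec:eluder}

\begin{mydef}[Eluder dimension \cite{rv13,ov}]
A point $z$ is $\epsilon$-independent of $z_1,\dots,z_l$ if some $f,g\in\Fc$ satisfy
\[
\sum_{j=1}^l\|f(z_j)-g(z_j)\|^2\le\epsilon^2\qquad\text{and}\qquad\|f(z)-g(z)\|>\epsilon .
\]
The number $d_\Fc$ is the greatest length of a sequence in which, for a single $\epsilon\ge1/T$, each point is $\epsilon$-independent of the earlier ones.
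\end{mydef}

In this section and the next we fix $\Fc\in\{\Rc,\Pc\}$ and drop it from subscripts.
Let $f^*$ and $f_k$ be the corresponding mean functions of $M^*$ and $M_k$.
The current and past errors of the $k$th sample are
\[
e_t=\|f_k(x_t)-f^*(x_t)\|\quad(t\in I_k),\qquad
S_k=\sum_{j<t_k}\|f_k(x_j)-f^*(x_j)\|^2 .
\]

\begin{lemma}[Counting large errors]\label{lem:count}
On every sample path and for every $\epsilon\ge1/T$,
\[
\#\{t\le T:e_t>\epsilon\}\le d\,\Big(\tau+\epsilon^{-2}\max_{k\le m}S_k\Big).
\]
\end{lemma}

\begin{proof}
Take the times with $e_t>\epsilon$ in increasing order and place them in bins $1,2,\dots$, all initially empty.
A time $t\in I_k$ goes to the first bin whose current contents $J$ satisfy $\sum_{j\in J}\|f_k(x_j)-f^*(x_j)\|^2\le\epsilon^2$.
The pair $f_k,f^*$ shows that $x_t$ is $\epsilon$-independent of $(x_j)_{j\in J}$, so no bin receives more than $d$ times.

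Among the bins that $t$ skips, at most $\tau-1$ contain a time from $I_k$.
The others are disjoint subsets of $\{j<t_k\}$, each contributing more than $\epsilon^2$ to $S_k$.
Hence $t$ lands in a bin numbered at most $\tau+S_k/\epsilon^2$.
\end{proof}

\section{Posterior samples}

The count is linear in $\max_kS_k$, so we need only the expectation of that quantity.

\begin{lemma}[Samples are close to the truth on past data]\label{lem:fit}
$\E\big[\max_{k\le m}S_k\big]\le\beta$.
\end{lemma}

\begin{proof}
Fix a $T^{-2}$-cover of $\Fc$ of size $N$, and let $[f]$ be its first element within distance $T^{-2}$ of $f$.
Fix $k$, and regard each function as the vector of its values at $x_j$, $j<t_k$.
Let $y$ be the matching vector of observations: $y_j=r_j$ for $\Rc$ and $y_j=s'_j$ for $\Pc$.
Write $\langle\cdot,\cdot\rangle_k$ and $\|\cdot\|_k$ for the Euclidean inner product and norm of such vectors.
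With $v=f_k-f^*$ and $h=[f_k]-[f^*]$, define
\[
Z_k=\frac{\langle h,\,y-f^*\rangle_k}{2\sigma^2}-\frac{\|h\|_k^2}{8\sigma^2},\qquad
Z'_k=\frac{\langle -h,\,y-f_k\rangle_k}{2\sigma^2}-\frac{\|h\|_k^2}{8\sigma^2}.
\]
The observations cancel in the sum:
\begin{equation}\label{eq:identity}
4\sigma^2(Z_k+Z'_k)=2\langle h,v\rangle_k-\|h\|_k^2=\|v\|_k^2-\|v-h\|_k^2\ \ge\ S_k-4T^{-3}.
\end{equation}
The last step holds because $\|v(x)-h(x)\|\le2T^{-2}$ for all $x$.

For a fixed element $g$ of the cover, $w_j=(g-[f^*])(x_j)/(2\sigma^2)$ is determined by $M^*$ and $x_j$.
Applying \eqref{eq:subg} conditionally on $(M^*,H_j,x_j)$, for $j=t_k-1$ down to $1$, gives
\[
\E\exp\sum_{j<t_k}\Big(\langle w_j,\,y_j-f^*(x_j)\rangle-\frac{\sigma^2}{2}\|w_j\|^2\Big)\le1 .
\]
The variable $e^{Z_k}$ always equals one of these $N$ exponentials, namely the one with $g=[f_k]$. Bounding it by their sum gives $\E e^{Z_k}\le N$.
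Exchanging $M^*$ and $M_k$ turns $Z_k$ into $Z'_k$, so $\E e^{Z'_k}\le N$ by \eqref{eq:swap}.
By Jensen's inequality,
\[
\E\max_kZ_k\le\log\sum_k\E e^{Z_k}\le\log(mN),
\]
and likewise for $Z'_k$. Now take the maximum over $k$ in \eqref{eq:identity}, and then expectations.
\end{proof}

\subsection{Bounding the sum of errors}

To allow for a random Lipschitz constant, we sum over the episodes whose sample falls in a given set.

\begin{prop}[Sum of errors]\label{prop:sum}
If $\Mc$ is a set of MDPs with $\phi(\Mc)=q$, then
\[
\E\sum_{k=1}^m\sum_{t\in I_k}\Ind\{M_k\in\Mc\}\,e_t\le D(q).
\]
\end{prop}

\begin{proof}
The left side equals $\int_0^WL(\epsilon)\,d\epsilon$, where $L(\epsilon)=\sum_k\sum_{t\in I_k}\Prob(M_k\in\Mc,\ e_t>\epsilon)$.
Each $M_k$ has law $\phi$, so $L(\epsilon)\le qT$, and the range $\epsilon<1/T$ contributes at most $q$.
For $\epsilon\ge1/T$, Lemmas~\ref{lem:count} and~\ref{lem:fit} also give $L(\epsilon)\le\tau d+\beta d/\epsilon^2$. Therefore
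\[
L(\epsilon)\le\min\{qT,\tau d\}+\min\{qT,\beta d/\epsilon^2\}.
\]
The first term integrates over $[0,W]$ to $W\min\{qT,\tau d\}$.
The second integrates over $(0,\infty)$ to $2\sqrt{\beta d\,qT}$.
\end{proof}

\section{Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use superscripts $k$ and $*$ for $M_k$ and $M^*$, and write $V^k_i=V^{M_k}_{\mu_k,i}$.
By \eqref{eq:swap} the two models have the same expected optimal value, so
\[
\E\Delta_k=\E\Big[V^k_1(s_{t_k})-\sum_{t\in I_k}\bar r^*(x_t)\Big]
=\E\sum_{t\in I_k}\Big[V^k_i(s_t)-V^k_{i+1}(s'_t)-\bar r^*(x_t)\Big].
\]
Here $i=t-t_k+1$, and the second equality is a telescoping sum.
The Bellman equation in $M_k$ gives $V^k_i(s_t)=\bar r^k(x_t)+U^k_i(P^k(x_t))$.
The mean of $V^k_{i+1}(s'_t)$ given $(M^*,M_k,x_t)$ is $U^k_i(P^*(x_t))$.
Writing $e^\Rc_t$ and $e^\Pc_t$ for the errors in the two classes, we obtain from \eqref{eq:lip}
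\[
\E[\Reg(T)]\le\E\sum_{k=1}^m\sum_{t\in I_k}\big(e^\Rc_t+K^{M_k}e^\Pc_t\big).
\]
Proposition~\ref{prop:sum} with $q=1$ bounds the reward part by $D_\Rc(1)$.
For the transition part, write $K^{M_k}=\int_0^\infty\Ind\{K^{M_k}>\kappa\}\,d\kappa$ and apply Proposition~\ref{prop:sum} to $\Mc=\{M:K^M>\kappa\}$ for each $\kappa$.
\end{proof}

\subsection{Random Lipschitz constants}

To pass from Theorem~\ref{thm:main} to \eqref{eq:ov} one would want $D_\Pc(q)\le qD_\Pc(1)$, but $D_\Pc$ is concave and the inequality goes the other way.
The following example shows that this is a real effect: models of small prior mass can account for all of the exploration.

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Fix an integer $n\ge2$.
Let $\Sc=[0,1]$, $\Ac=\{0,1,\dots,n^2\}$, $\tau=2$ and $T=2n^3$, and start every episode in state $0$.
The prior is supported on the following MDPs, all with deterministic rewards and transitions.
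\[
\begin{array}{l|c|c|c}
\text{model}&\text{prior mass}&\text{reward at }(s,a)&\text{next state}\\\hline
M^{(0)}&1-1/n&\Ind\{a=0\}&0\\
M^{(j)},\ 1\le j\le n^2&n^{-3}&\Ind\{a=0\}+2s&\Ind\{a=j\}
\end{array}
\]
The optimal value at step $2$ is $1$ in $M^{(0)}$ and $1+2s$ in the other models.
The future values are therefore Lipschitz in the mean, over all state distributions, with constants $0$ and $2$ respectively. Thus $\E[K^*]=2/n$.
The optimal actions are $(0,0)$ in $M^{(0)}$ and $(j,0)$ in $M^{(j)}$.

Suppose $M^*=M^{(0)}$, so that the state is always $0$.
An episode that samples $M^{(0)}$ reveals nothing.
An episode that samples $M^{(j)}$ with $j\ge1$ has regret $1$ and rules out $M^{(j)}$ alone.
Until $M^{(j)}$ is sampled, its posterior mass is therefore at least $n^{-3}$.
It is sampled within $n^3$ episodes with probability at least $1-(1-n^{-3})^{n^3}\ge1-1/e$.
Regret is nonnegative under every model, so
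\[
\E[\Reg(T)]\ge(1-1/n)(1-1/e)\,n^2\ge n^2/4 .
\]

The class $\Rc$ has two elements, so $N_\Rc\le2$ and $d_\Rc\le1$.
The class $\Pc$ has $n^2+1$ elements, and they depend only on the action.
No action can occur twice in an $\epsilon$-independent sequence, so $N_\Pc,d_\Pc\le n^2+1$.
Hence $\tilde D(\Rc)=O(n^{3/2}\sqrt{\log n})$ and $\tilde D(\Pc)=O(n^{5/2}\sqrt{\log n})$, and the right side of \eqref{eq:ov} is $O(n^{3/2}\sqrt{\log n})$.
Theorem~\ref{thm:main} gives $D_\Rc(1)+2D_\Pc(1/n)=O(n^2\sqrt{\log n})$.
\end{proof}

\section{Conclusion}

The eluder dimension bound for PSRL follows from the symmetry between sample and truth, a counting argument and the Bellman equation.
The same proof shows how the distribution of the Lipschitz constant enters the bound, where its mean does not suffice.
The method has one clear limit: the symmetry requires exact sampling under the correct prior.
It gives no frequentist guarantee, and so does not replace confidence sets in the analysis of optimistic algorithms.

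\appendix

\section{Conventions in the original statement}\label{app}

We adopted three conventions from the proof in \cite{ov}.
Here we check that \eqref{eq:ov} fails without each of them, even for deterministic $K^*$.
The proof of Theorem~\ref{thm:main} does not use this appendix.

\subsection{The Lipschitz condition}

The notation in \cite[Section 2]{ov} can be read as comparing only the one-step laws of $M$ itself, whereas \eqref{eq:lip} compares them with those of other members of $\Pc$.
Under the narrower reading, take $\Sc=[1,2]\times[-1,1]$, $\Ac=\{1,2\}$ and $\theta$ uniform on $\Ac$.
Action $a$ leads to the state $(a,\xi)$, where $\xi$ is a uniform sign if $a=\theta$ and $\xi=0$ otherwise.
The reward is the absolute value of the second coordinate of the current state.

Each class has a single mean function, so $\tilde D(\Rc)=\tilde D(\Pc)=1$.
With $K^*=C_\Rc=1$ and $C_\Pc=2$, the right side of \eqref{eq:ov} is at most $6$ for $T\ge2$.
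The first episode alone has expected regret $(\tau-1)/2$, which exceeds this for large $\tau$.

\subsection{The diameter}

Take one state, two actions and $\tau=2$, so that $K^*=0$, and set $C_\Pc=1$.
The rewards of the two actions are $(C,-C)$ with probability $7/8$ and $(C,C)$ otherwise, without noise.
In the second model the tie is broken towards the second action.
Then $C_\Rc=C$, $W_\Rc=2C$ and $d_\Rc\le1$.

Under the first model PSRL eventually samples the second and loses $4C$, so the expected regret tends to $3.5\,C$ as $T\to\infty$.
For fixed $T$, the right side of \eqref{eq:ov} tends to at most $3C+16\sqrt C+2$ as $\sigma_\Rc\to0$.
Thus \eqref{eq:ov} fails if $C$ and $T$ are large and $\sigma_\Rc$ is small.

\subsection{Incomplete episodes}

For general $T\ge2$, regret in \cite{ov} is summed over $m=\lceil T/\tau\rceil$ episodes, that is, over $T'=m\tau$ steps.
Theorem~\ref{thm:main} applies with $T'$ in place of $T$.

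One can also keep the precisions $T^{-1}$ and $T^{-2}$. Suppose $W\le C$ and $d\ge1$.
If $T<\tau$, the errors sum to at most $\tau C\le\tilde D$.
Otherwise $T'<T+\tau\le2T$, and Lemma~\ref{lem:fit} holds with $4T'T^{-4}$ in place of $4T^{-3}$.
In Proposition~\ref{prop:sum} with $q=1$, integrate the term $\tau d$ over $[1/T,W]$ only. The expected sum of errors is then at most
\[
T'/T+(W-1/T)\,\tau d+8\sqrt d/T+8\sqrt{\sigma^2ndT}\ \le\ \tilde D .
\]
So for deterministic $K^*$, \eqref{eq:ov} holds at every $T\ge2$ when both eluder dimensions are positive.

If $d=0$, each error is at most $1/T$, and the bound holds with $T'/T$ in place of $\tilde D=1$.
Some change is needed in this case.
For $T=2$, a one-state problem with equally likely rewards $(\frac12,0)$ and $(0,\frac12)$ has $d_\Rc=0$ and expected regret $\tau/4$, while the right side of \eqref{eq:ov} does not depend on $\tau$.

\end{document}
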